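# Local Linear Prescriptions Without a Density

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how far the guarantees of Bertsimas and Kallus for local linear (LOESS) prescriptions can be extended. Their nearest-neighbor and kernel prescriptions are asymptotically optimal for every covariate distribution. Their two local linear prescriptions, one with signed weights and one with negative weights clipped to zero, are covered only under a smooth density. We show that any density suffices, and that with one covariate none is needed. With two covariates, we construct a noiseless problem with squared loss in which both prescriptions approach the worst decision infinitely often, almost surely and at almost every query. In particular, tri-cubic local linear regression obeys a distribution-free pointwise strong law for bounded responses if and only if there is one covariate. We then show that clipping can itself destroy asymptotic optimality. With three covariates it fails on distributions arbitrarily close, in their mass on small balls, to having a bounded density, although signed weights succeed on them. Our guarantees for signed weights without a density use a Lipschitz kernel and more than $d_z/2$ Sobolev derivatives in the $d_z$-dimensional decision. We prove that this exponent is sharp.

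## 1. Introduction

A decision maker observes covariates $X=x\in\mathbb R^d$ and then chooses $z\in\mathcal Z\subset\mathbb R^{d_z}$ at an uncertain cost $c(z;Y)$. The best achievable expected cost is
$$v^*(x)=\min_{z\in\mathcal Z}C(z|x),\qquad C(z|x)=\mathbb E[c(z;Y)\mid X=x].$$
Given iid data $(x^i,y^i)_{i\le N}$, Bertsimas and Kallus (2020), henceforth BK, prescribe
$$\hat z_N(x)\in\arg\min_{z\in\mathcal Z}\sum_{i=1}^N w_i\,c(z;y^i),\tag{1}$$
with weights taken from a regression method.

Their Theorems 5–7 (arXiv numbering) treat nearest-neighbor and kernel weights and assume nothing about the law $\mu$ of $X$. Their Theorems 8 and 9 treat local linear weights and require a twice continuously differentiable density, bounded away from zero and infinity. Theorem 9 concerns their own modification, which clips negative weights so that (1) stays convex for convex costs. They prove it by showing that clipping eventually does nothing. We ask whether the density is needed, and whether clipping is harmless when it does have an effect.

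Our contributions are as follows.

a) **The dimension threshold.** Both prescriptions are asymptotically optimal under any density (Theorem 1). They admit distribution-free guarantees for $d=1$ (Theorem 2) and for no $d\ge2$, whatever deterministic bandwidths $h_N\to0$ are used (Theorem 3).

b) **The effect of clipping.** Signed weights succeed on every distribution of full dimension (Theorem 4). For $d\ge3$, clipped weights can fail even if $\mu(B(x,r))=O(r^d\psi(r))$, where $\psi(r)\to\infty$ as slowly as we like as $r\to0$ (Theorem 5).

c) **The effect of optimizing.** With signed weights, consistent regression does not imply good decisions. Sobolev smoothness of order $s$ in the decision yields a distribution-free guarantee for $d=1$ exactly when $s>d_z/2$ (Theorems 2 and 6).

The table shows when asymptotic optimality is guaranteed. A dagger indicates a Lipschitz kernel and $s>d_z/2$.

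| Covariate distribution | Signed | Clipped |
|---|---|---|
| Any density, any $d$ | yes | yes |
| Arbitrary, $d=1$ | yes† | yes |
| Arbitrary, $d\ge2$ | no | no |
| Full dimension, $d\ge3$ | yes† | no |

### 1.1. An Illustrative Example

We first describe informally why two covariates cause trouble. Take $O=(0,0)$, $A=(0,1)$, a query $x=(r,0)$, and a distant point $H=A+L(x-A)$. The response is $1$ at $A$ and $0$ elsewhere. A plane fitted to observations at $O$, $A$ and $H$ interpolates them, so it predicts $1-1/L$ at $x$, where the truth is $0$. One observation at $H$ is enough. Observations at $x$ itself do not repair the fit while they are much rarer than those at $A$.

So far only a rare query is harmed. Now place many such queries along the horizontal axis at widely separated scales, each with its own point $H$. We make each $H$ so unlikely that it is not sampled until the bandwidth has passed all larger scales. Each query then has a sample size at which it sees its own $H$ and no other. The single rare point $A$ thus misleads nearly every query at some time.

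### 1.2. Relevant Literature

Distribution-free pointwise laws for local constant regression are due to Devroye (1981) and Greblicki et al. (1984), with refinements by Kozek et al. (1998) and Walk (2010). BK's local linear results rest on Hansen (2008), which assumes a density.

Stone (1977) obtained universal consistency in mean for trimmed local linear weights. Kohler (2002) obtained universal $L^2$ consistency for local polynomials with constrained coefficients. Unmodified fits are known to behave badly in mean square, because a sparse window can produce a huge prediction (Seifert and Gasser 1996, Györfi et al. 2002). That mechanism does not decide the present question. Our examples survive truncation of the prediction and clipping of the weights, and for BK's bandwidths the effective sample size diverges at almost every query (Lemma 1). We know of no earlier result settling the pointwise strong law for unmodified local linear regression under arbitrary $\mu$. Hong et al. (2026) prove a lower bound on regret rates for nonnegative weights, whereas our examples concern convergence itself.

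Our positive results for signed weights use the matrix Carleson embedding theorem of Culiuc and Treil (2019). The maximal inequality it implies is recorded by Petermichl et al. (2019), and the theorem is applied to polynomial projections in arXiv:2612.32079. The projections themselves are those of Rahm et al. (2018). Theorem 5 was suggested by the counterexample of Nazarov et al. (2022), in which altering signs inside matrix-weighted averages destroys a maximal inequality.

## 2. From Local Fits to Prescriptions

We use BK's three kernels. They vanish outside the unit ball and on it equal $1$ (naïve), $1-\|v\|^2$ (Epanechnikov), or $(1-\|v\|^3)^3$ (tri-cubic). The last two are Lipschitz. Unless stated otherwise, $h=h_N=C_0N^{-\delta}$ with $0<\delta<1/d$. We call $B(x,h)$ the *window*.

Put $K_i=K((x^i-x)/h)$. Let $\ell$ minimize $\sum_iK_i\ell(x^i)^2$ over affine functions with $\ell(x)=1$, and let $\lambda$ be the minimum. The normal equations give $\lambda=\sum_iK_i\ell(x^i)$. The *signed* and *clipped* weights, BK's (15) and (16), are
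$$w_i=\frac{K_i\ell(x^i)}{\lambda},\qquad w_i^*=\frac{K_i\ell(x^i)^+}{\sum_jK_j\ell(x^j)^+}.$$
They do not depend on which minimizer is chosen. If $\lambda=0$, they may be defined arbitrarily.

The signed weights satisfy
$$\sum_iw_i=1,\qquad\sum_iw_ix^i=x.\tag{2}$$
By Cauchy–Schwarz, they minimize $\sum_iw_i^2/K_i$ among solutions of (2) supported on $\{K_i>0\}$, and the minimum is $1/\lambda$. With the $K_i$ held fixed, both sets of weights are invariant under invertible affine changes of coordinates.

DEFINITION 1 (BK). A prescription is *asymptotically optimal* if, almost surely, $C(\hat z_N(x)|x)\to v^*(x)$ for $\mu$-almost every $x$.

DEFINITION 2. Weights *reverse* $(X,Y)$ if $Y=f(X)\in\{0,1\}$ and, almost surely and for $\mu$-almost every $x$, the weighted sum of the $y^i$ tends to $1-f(x)$ along a subsequence of $N$.

Take $\mathcal Z=[0,1]$ and $c(z;y)=(z-y)^2$. Reversal then gives $v^*(x)=0$ and $\limsup_N C(\hat z_N(x)|x)=1$, the largest possible cost.

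The first assumption below holds throughout. The second is used only where stated.

ASSUMPTION 1 (**Regularity**). *$\mathcal Z$ is compact, and $c$ is bounded, measurable in $y$, and equicontinuous in $z$.*

ASSUMPTION 2 (**Smoothness of Order $s$**). *There is a bounded measurable map $y\mapsto\tilde c(\cdot;y)$ into the Sobolev space $H^s(\mathbb R^{d_z})$ such that $\tilde c(\cdot;y)$ is a continuous extension of $c(\cdot;y)$.*

Squared loss with bounded $Y$ satisfies both, for every $s$. As in BK's Theorems 5–7, we do not assume that $C(z|x)$ is continuous in $x$, and in Theorems 3 and 5 it is not.

## 3. Properties of Local Linear Prescriptions

The proofs are in the Supplement.

### 3.1. Removing the Density

THEOREM 1 (**Any Density**). *If $\mu$ is absolutely continuous, both prescriptions are asymptotically optimal.*

THEOREM 2 (**One Covariate**). *Let $d=1$ and let $\mu$ be arbitrary.*

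1. *The clipped prescription is asymptotically optimal.*
2. *If $K$ is Lipschitz and Assumption 2 holds with $s>d_z/2$, so is the signed prescription.*

THEOREM 3 (**Two Covariates**). *Let $d\ge2$, let $K$ be any of the three kernels, and let $h_N\to0$ be any positive deterministic sequence. There is a pair $(X,Y)$, with $X$ bounded, that both the signed and the clipped weights reverse.*

In each positive result we prove the stronger statement that, almost surely and for $\mu$-almost every $x$,
$$\sup_{z\in\mathcal Z}\Big|\sum_iw_ic(z;y^i)-C(z|x)\Big|\to0,\tag{3}$$
with $w^*$ in place of $w$ in the clipped case. Taking $c(z;y)=y$ yields a statement about regression alone.

COROLLARY 1 (**Local Linear Regression**). *Let $K$ be Epanechnikov or tri-cubic. The local linear estimate converges to $\mathbb E[Y|X=x]$, almost surely at $\mu$-almost every $x$, for every law of $(X,Y)$ with $Y$ bounded, if and only if $d=1$.*

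### 3.2. The Effect of Clipping

We say that $\mu$ has *full dimension* if $\liminf_{r\to0}\log\mu(B(x,r))/\log r\ge d$ for $\mu$-almost every $x$. Such a measure may be singular.

THEOREM 4 (**Signed Weights**). *Suppose $\mu$ has full dimension, $K$ is Lipschitz, and Assumption 2 holds with $s>d_z/2$. Then the signed prescription is asymptotically optimal, for every $d$.*

THEOREM 5 (**Clipped Weights**). *Let $d\ge3$, let $K$ be any of the three kernels, and let $\psi(r)\to\infty$ as $r\to0$. There is a pair $(X,Y)$, with $X$ bounded, that the clipped weights reverse and that satisfies*
$$\sup_x\mu(B(x,r))\le C_d\,r^d\psi(r)\quad\text{for all small }r.$$

The growth condition is best possible: a bounded $\psi$ forces a density, and Theorem 1 applies. For $\psi(r)=\log(1/r)$ the measure has full dimension. With squared loss and the tri-cubic kernel, the signed prescription then converges to the best decision. On the same data, its clipped version approaches the worst decision infinitely often.

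### 3.3. The Effect of Optimizing

The comparison can also go the other way, because the optimizer in (1) can seek out decisions at which negative weights mislead it.

THEOREM 6 (**Sharpness of Smoothness**). *Let $d=1$, let $K$ be any of the three kernels, and let $\mathcal Z$ be the unit ball. In each case below there is a problem satisfying Assumption 1 for which the signed prescription has $C(\hat z_N(x)|x)\ge v^*(x)+1/32$ infinitely often, almost surely and for $\mu$-almost every $x$.*

1. *$d_z\ge1$ is arbitrary and Assumption 2 holds with $s=d_z/2$.*
2. *$d_z\ge5$ and every $c(\cdot;y)$ is twice continuously differentiable, with Hessian between $I$ and $3I$.*

In contrast, for $d_z\le3$, Theorem 2 covers all costs that are uniformly bounded in $C^2$ near $\mathcal Z$.

## 4. Concluding Remarks

The gap between BK's guarantees for local constant and local linear weights cannot be closed once there are two covariates. Moreover, each local linear prescription succeeds on some problems where the other fails.

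Our examples concern the almost sure pointwise criterion of Definition 1. The bad sample sizes depend on the query, and we claim no lower bound on regret averaged over queries at a fixed $N$. We have not settled nearest-neighbor bandwidths, the naïve kernel in Theorems 2(2) and 4, the case $d=2$ of Theorem 5, or the case $d_z=4$ of Theorem 6(2).

# Supplement

Write $\kappa=\min_{\|v\|\le3/4}K(v)>0$. By Fubini's theorem, we may either fix a typical query or draw the query $x^0$ from $\mu$ independently of the data.

## 5. Proofs of Asymptotic Optimality

We normalize $|c|\le1$ and fix $0<\gamma<1-\delta d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$.

### 5.1. Preliminary Results

The first lemma uses the exchangeability of leverage scores, as in Forster and Warmuth (2002).

LEMMA 1. *For every $\mu$, almost surely and for $\mu$-almost every $x$, eventually $\lambda\ge N^\gamma$.*

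*Proof* Fix $\gamma<\gamma'<1-\delta d$ and a bounded set $D$. For $n$ a power of two, partition $\mathbb R^d$ into cubes of diameter $h_{2n}/2$. Only $O(n^{\delta d})$ of them meet $D$. From the first $n$ observations form $\lfloor n^{\gamma'}\rfloor$ disjoint blocks of size $m=\lfloor n^{1-\gamma'}\rfloor$. Call a block bad if some affine $p$ has $p(x^0)=1$ and $\sum p(x^i)^2<1$, where the sum is over the block's points in the cube of $x^0$.

Consider functions that are affine on each cube meeting $D$ and zero elsewhere. Their values at $x^0$ and the points of one block form a subspace of $\mathbb R^{m+1}$. The orthogonal projection onto it has trace $O(n^{\delta d})$. If $x^0\in D$ and the block is bad, the diagonal entry belonging to $x^0$ exceeds $1/2$. By exchangeability, this has probability $O(n^{\delta d+\gamma'-1})$.

By Markov's inequality, the same bound holds for the event that $x^0\in D$ and at least half the blocks are bad. The bound is summable over powers of two. If fewer than half are bad, then $\lambda\ge\kappa\lfloor n^{\gamma'}\rfloor/2$ for all $n\le N\le2n$. Apply Borel–Cantelli and let $D$ increase to $\mathbb R^d$. $\square$

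Both weight vectors have squared Euclidean norm at most $1/\lambda$. This gives two reductions of (3).

*Nonnegative weights.* By Assumption 1, it suffices to treat each $z$ in a countable dense set. Put $f=C(z|\cdot)$. Lemma 1 and Hoeffding's inequality, conditional on the covariates, give $\sum_iw_i^*(c(z;y^i)-f(x^i))\to0$ almost surely. It therefore suffices to prove
$$\sum_iw_i^*|f(x^i)-f(x)|\to0.\tag{4}$$

*Signed weights.* If $s>d_z/2$, Sobolev embedding makes the costs uniformly Hölder in $z$. Eventually $\sum_i|w_i|\le\sqrt N$, so it suffices to take the supremum in (3) over a deterministic net of polynomial size. Bounds that hold w.o.p., uniformly in the fixed test function, hold simultaneously on that net. We put $F(x)=\mathbb E[\tilde c(\cdot;Y)|X=x]$. This is a bounded $H^s$-valued function, and convergence to $F(x)$ in $H^s$ implies uniform convergence to $C(\cdot|x)$.

LEMMA 2. *Let $d=1$, $|g|\le1$, $g_i=g(x^i,y^i)$ and $f(u)=\mathbb E[g(X,Y)|X=u]$. Then w.o.p., for all intervals $I$,*
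$$\Big|\sum_{x^i\in I}g_i-N\int_If\,d\mu\Big|\le C\log N\,\big(\sqrt{N\mu(I)}+\log N\big).\tag{5}$$
*On the same event, if $|\varphi|\le B$ with $1\le B\le N$, and the sets $\{\pm\varphi>t\}$ for $t>0$ are unions of a bounded number of intervals, then*
$$\Big|\sum_i\varphi(x^i)g_i-N\int\varphi f\,d\mu\Big|\le C\log^2N\,\Big[\Big(N\int\varphi^2d\mu\Big)^{1/2}+B\Big].\tag{6}$$

*Proof* Represent $X$ as a nondecreasing function of a uniform variable. Bernstein's inequality gives (5) for the $O(N^2)$ intervals of that variable with endpoints in $N^{-1}\mathbb Z$. It also shows that each grid cell holds $O(\log^2N)$ observations. Rounding endpoints proves (5). For (6), integrate (5) over the level sets of $\varphi^+$ and $\varphi^-$. Bound $\mu(|\varphi|>t)$ by $1$ for $t<1/N$ and by $t^{-2}\int\varphi^2d\mu$ otherwise. $\square$

Next we treat population fits. Fix $L$. Let $\mathcal K(x,\rho)$ consist of the $(L/\rho)$-Lipschitz functions $k:\mathbb R^d\to[0,1]$ that vanish outside $B(x,\rho)$ and have $k(x)=1$. For $r\in\{0,1\}$, let $T_k^rF(x)$ be the value at $x$ of a polynomial $p$ of degree at most $r$ minimizing $\int k\|F-p\|^2d\mu$.

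LEMMA 3. *Let $\mu$ be any probability measure on $\mathbb R^d$, and let $F\in L^2(\mu)$ take values in a separable Hilbert space. For $\mu$-almost every $x$, the values $T^r_kF(x)$ are uniquely defined for small $\rho$, and*
$$\lim_{\rho\to0}\ \sup_{k\in\mathcal K(x,\rho)}\|T_k^rF(x)-F(x)\|=0.$$

*Proof* **Dyadic fits.** Fix a dyadic grid, and let $Q_j(x)$ be its cube of side $2^{-j}$ containing $x$. Let $P_j$ be the orthogonal projection in $L^2(\mu)$ onto functions that are polynomials of degree at most $r$ on each such cube. These projections increase strongly to the identity. Put $\Delta_j=P_{j+1}-P_j$.

Theorem 1.1 of Culiuc and Treil (2019) states the following. Let $W$ be a positive semidefinite matrix measure, and let matrices $A_Q\succeq0$ satisfy $\sum_{R\subset Q}W(R)A_RW(R)\preceq W(Q)$ for every cube $Q$. Then, for all vector functions $G$,
$$\sum_Q\Big\|A_Q^{1/2}\int_QdW\,G\Big\|^2\le C\int G^TdW\,G,$$
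where $C$ depends only on the size of the matrices.

Let $\phi$ list the monomials of degree at most $r$, starting with $1$. For scalar $f$ and disjoint sets $E_Q\subset Q$, take
$$dW=\phi\phi^Td\mu,\qquad G=(f,0,\dots,0)^T,\qquad A_Q=W(Q)^\dagger W(E_Q)W(Q)^\dagger,$$
where $\dagger$ denotes the pseudoinverse. The hypothesis holds because $W(Q)A_QW(Q)=W(E_Q)$. The term of a level-$j$ cube $Q$ equals $\int_{E_Q}(P_jf)^2d\mu$. Choose the $E_Q$ according to where $\max_{j\le n}|P_jf|$ is first attained, let $n\to\infty$, and sum over Hilbert coordinates. This gives
$$\int\sup_j\|P_jF\|^2d\mu\le C\|F\|_2^2.$$
Applying this to $F-P_nF$ and letting $n\to\infty$ shows that $P_jF\to F$ almost everywhere.

**Moving windows.** On each level-$j$ cube $Q$, let $\Lambda_j$ be the sum of squares of an orthonormal basis of the polynomials in $L^2(\mu|_Q)$. Then $\int_Q\Lambda_j\,d\mu\le d+1$. For almost every $x\in Q$, all these polynomials satisfy $p(x)^2\le\Lambda_j(x)\int_Qp^2d\mu$.

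By the standard one-third shift, there are finitely many dyadic grids such that every ball $B(x,\rho)$ lies in a cube $Q=Q_j(x)$ of one of them, with $2^{-j}\le C\rho$. Fix such a cube and $k\in\mathcal K(x,\rho)$. For a constant $j_0$, we have $k\ge1/2$ on $Q_{j+j_0}(x)$. Evaluation at $x$ is therefore represented in $L^2(k\mu)$ by a polynomial $q$, with
$$\int kq^2d\mu\le2\Lambda_{j+j_0}(x),\qquad T^r_kF(x)=\int kqF\,d\mu.$$
Since $P_jF$ is a polynomial on $Q$,
$$T^r_kF(x)-P_jF(x)=\sum_{i\ge0}\int kq\,\Delta_{j+i}F\,d\mu.$$

Let $k_n$ equal the infimum of $k$ on each level-$n$ cube. Then $k_nq$ lies in the range of $P_n$, so it is orthogonal to $\Delta_nF$. Moreover, $(k-k_{j+i})^2\le C2^{-i}k$. By Cauchy–Schwarz,
$$\|T^r_kF(x)-P_jF(x)\|\le R_j(x):=C\Lambda_{j+j_0}(x)^{1/2}\sum_{i\ge0}2^{-i/2}\|\mathbb I_{Q_j(x)}\Delta_{j+i}F\|_2.$$
The bound does not depend on $k$. Since $\int_Q\Lambda_{j+j_0}d\mu\le C$,
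$$\sum_j\int R_j^2\,d\mu\le C\sum_j\sum_{i\ge0}2^{-i/2}\|\Delta_{j+i}F\|_2^2\le C\|F\|_2^2.$$
Thus $R_j\to0$ almost everywhere in each of the finitely many grids. $\square$

### 5.2. Proofs of Theorems 1, 2, and 4

*Proof of Theorem 1* Almost every $x$ is a Lebesgue point of the density $p$ with $p(x)>0$ and $\int_{B(x,h)}|f-f(x)|\,d\mu=o(h^d)$. Put $v_i=(x^i-x)/h$. Since $Nh^d$ grows polynomially, Bernstein's inequality gives, almost surely,
$$\frac1{Nh^d}\sum_iK_i\binom1{v_i}\binom1{v_i}^T\to p(x)\int K(v)\binom1v\binom1v^Tdv,\qquad\frac1{Nh^d}\sum_iK_i|f(x^i)-f(x)|\to0.$$
The limit matrix is positive definite and block diagonal, so $\ell\to1$ uniformly on the window. Hence eventually $w=w^*$, and (4) holds. $\square$

*Proof of Theorem 2, part 1* Put $g=|f-f(x)|$. On the line, the differentiation theorem holds for uncentered intervals and every finite measure, because a finite family of intervals has a subfamily with the same union and overlap at most two. So, for almost every $x$, we have $\int_Ig\,d\mu\le o(1)\mu(I)$ uniformly over intervals with $x\in I\subset B(x,h)$.

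Fix $\epsilon>0$. Applying (5) to $g/2$ and to $1$ shows that eventually all these intervals satisfy
$$\sum_{x^i\in I}g(x^i)\le\epsilon\,\#\{i:x^i\in I\}+C_\epsilon\log^2N.$$
The function $\varphi(u)=K((u-x)/h)\min\{\ell(u)^+,1\}$ is nondecreasing to the left of $x$ and nonincreasing to the right. Integrating over its level sets gives
$$\sum_i\varphi(x^i)g(x^i)\le\epsilon\sum_i\varphi(x^i)+C_\epsilon\log^2N.$$
For $M\ge1$ we have $\ell^+\le M\min\{\ell^+,1\}+\ell^2/M$. The normalizer $\sum_iK_i\ell(x^i)^+$ is at least $\lambda$ and at least $\sum_i\varphi(x^i)$. By Lemma 1,
$$\limsup_N\sum_iw_i^*g(x^i)\le M\epsilon+2/M.$$
Letting $\epsilon\to0$ and then $M\to\infty$ proves (4). $\square$

*Proof of Theorem 2, part 2* The sample and population design matrices need not be close, so we first shrink the window. Write $\ell(u)=1+\beta(u-x)$, put $\tau=N^{\gamma/4}$, and define
$$k(u)=K\Big(\frac{u-x}h\Big)\min\Big\{1,\Big(2-\frac{|\beta(u-x)|}{\tau}\Big)^+\Big\}.$$
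Then $k\in\mathcal K(x,\rho)$ with $\rho=\min\{h,2\tau/|\beta|\}$ and $L=\mathrm{Lip}(K)+2$. On the support of $k$ we have $|\ell|\le3\tau$. Where the cutoff is active we have $|\ell|\ge\tau-1$, so
$$\lambda^{-1}\sum_i(K_i-k(x^i))|\ell(x^i)|\le1/(\tau-1).$$

The functions $k\ell$ and $k\ell^2$ are piecewise polynomial, with bounded degree and number of pieces, so (6) applies to them. With $S=N\int k\ell^2d\mu$ it gives
$$S\le\lambda+C\log^2N\,(\tau\sqrt S+\tau^2).$$
By Lemma 1, eventually $S\le2\lambda$. Now put $q=N\ell/\lambda$ and apply (6) to $k\ell$. Its error term is $o(\lambda)$. Uniformly over the net of decisions, we obtain
$$\sum_iw_ic(z;y^i)=\int kq\,C(z|\cdot)\,d\mu+o(1),\qquad\int kq\,d\mu=1+o(1),\qquad\int kq^2d\mu\le2q(x).$$

It remains to show that $\int kqF\,d\mu\to F(x)$. Let $m$ and $a$ be the mass and mean of $k\mu$, and put
$$V=\int k(u-a)^2d\mu,\qquad\Gamma=\int k(u-a)F\,d\mu,\qquad\sigma^2=T_k^0(\|F\|^2)(x)-\|T_k^0F(x)\|^2.$$
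Write $q=\alpha+b(u-a)$. Then $\alpha m\to1$ and $\int kqF\,d\mu=\alpha m\,T_k^0F(x)+b\Gamma$.

If $V=0$, then $\Gamma=0$. Otherwise $b^2V\le2\alpha+2|b||x-a|$, so $|b|\le2|x-a|/V+\sqrt{2\alpha/V}$. We also have $T_k^1F(x)-T_k^0F(x)=(x-a)\Gamma/V$ and $\|\Gamma\|\le\sigma\sqrt{mV}$. Hence
$$\|b\Gamma\|\le2\|T_k^1F(x)-T_k^0F(x)\|+\sigma\sqrt{2\alpha m}.$$
Lemma 3, applied to $F$ and $\|F\|^2$, is uniform in $k$ and so covers our random $k$. It shows that this bound tends to zero and that $T^0_kF(x)\to F(x)$. $\square$

*Proof of Theorem 4* Let $k=K((\cdot-x)/h)$, and fix $0<\epsilon<1$ with $\delta(d+3\epsilon)<1$. We claim that for almost every $x$, all small $h$, and all affine $p$,
$$\int kp^2d\mu\ge h^{d+\epsilon}\sup_{B(x,h)}p^2.\tag{7}$$

Put $e=\epsilon/5$. The sets $D_n=\{u:\mu(B(u,r))\le r^{d-e}\text{ for all }r\le1/n\}$ cover almost every point. Any finite measure $\nu$ has $\liminf_{r\to0}\nu(B(x,r))/r^d>0$ at $\nu$-almost every $x$. So for almost every $x\in D_n$ and all small $h$, we have $\mu(D_n\cap B(x,h/2))\ge c_xh^d$ with $c_x>0$.

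Normalize the supremum in (7) to $1$ and put $\eta=h^{2e}$. The set $B(x,h)\cap\{|p|\le\eta\}$ lies in a slab of width $8\eta h$. Its intersection with $D_n$ is covered by $O(\eta^{1-d})$ balls of radius $\eta h$ centered in $D_n$. That intersection thus has mass $O(\eta^{1-e}h^{d-e})=o(h^d)$. The integral in (7) is then at least $\kappa c_xh^{d+4e}/2$, which proves the claim.

Let $\phi$ list an orthonormal basis of the affine functions in $L^2(k\mu)$. By (7), $\|\phi\|\le B:=h^{-(d+\epsilon)/2}$ on the window. Fix $z$, and let $p$ be the least squares affine fit to $C(z|\cdot)$ in $L^2(k\mu)$. Since $\int kp^2d\mu\le\mu(B(x,h))\le h^{d-\epsilon}$, (7) gives $|p|\le h^{-\epsilon}$ on the window. Put
$$\hat G=\frac1N\sum_iK_i\phi(x^i)\phi(x^i)^T,\qquad\xi=\frac1N\sum_iK_i\phi(x^i)\big(c(z;y^i)-p(x^i)\big).$$
Their means are $I$ and $0$. Entrywise, the summands of $\hat G$ have size and variance at most $B^2$. Those of $\xi$ have size at most $2Bh^{-\epsilon}$ and variance at most $4h^{-2\epsilon}$. Since $B^2/N$ is polynomially small, Bernstein's inequality gives, w.o.p., $\|\hat G-I\|\le1/2$ and $\|\xi\|\le Ch^{-\epsilon}N^{-1/2}\log N$. Therefore
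$$\sum_iw_ic(z;y^i)-p(x)=\phi(x)^T\hat G^{-1}\xi=O\big((Nh^{d+3\epsilon})^{-1/2}\log N\big)\to0,$$
uniformly over the net. Finally, $p(x)$ is the value of $T_k^1F(x)$ at $z$, so Lemma 3 yields (3). $\square$

## 6. Proofs of the Counterexamples

### 6.1. A Construction in Stages

Each example has $X=\sum_{n\ge1}U_n$, with independent, finitely valued *digits* $U_n$. The *cells* of stage $n$ are disjoint closed cubes of side $a_n\to0$, centered at the possible values of $U_1+\dots+U_n$. Each lies inside its parent cell, and $a_0=1$. The digits are therefore measurable functions of $X$.

At stage $n$ we choose the law of $U_n$, a set of *marked* values of $U_n$, a finite set $\mathcal N_n\subset[n,\infty)$ of sample sizes, and $a_n$. Put $\epsilon_1=1/2$ and $\epsilon_n=2^{-n}/\max(\mathcal N_1\cup\dots\cup\mathcal N_{n-1})$. We say that stage $n$ *succeeds* if, for some $N\in\mathcal N_n$:

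- all observations in the window of $x^0$ share its first $n-1$ digits;
- those with an unmarked $n$th digit have total absolute weight at most $\epsilon_n$.

LEMMA 4. *Suppose that, for each $n$, $U_n$ is marked with probability at most $\epsilon_n$ and stage $n$ succeeds with probability at least $1-\epsilon_n$. Let $Y$ be the parity of the number of marked digits. Then the weights reverse $(X,Y)$.*

*Proof* Almost surely only finitely many digits are marked, so $Y$ is defined. The probability that one of the first $\max\mathcal N_n$ observations has a marked digit after stage $n$ is at most $2^{-n}$. By Borel–Cantelli, for all large $n$ this does not happen, stage $n$ succeeds, and $x^0$ has no marked digit from stage $n$ on. At the successful sample size, an observation in the window has the opposite response to $x^0$ exactly when its $n$th digit is marked. The weights sum to one, so the estimate is within $\epsilon_n$ of that opposite response. $\square$

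### 6.2. Proof of Theorem 3

**The points.** Fix a stage $n$ and write $\epsilon=\epsilon_n$. Take $r_0>0$ smaller than $a_{n-1}/4$ and than the distance between any two cells of stage $n-1$. Take an integer $J\ge128/(\kappa\epsilon^3)$.

Given sample sizes $n=N_0<N_1<\dots<N_J$, chosen below, put $L_k=N_k^2$, $r_k=h_{N_k}/(2L_k)$ and $\eta=r_J$. In the first two coordinates, the values of $U_n$ are
$$O=(0,0),\qquad A=(0,\eta),\qquad E_k=(r_k,0),\qquad H_k=A+L_k(E_k-A)\quad(1\le k\le J).$$
For $3\le j\le d$, add a point $P_j$ equal to $\eta$ times the $j$th unit vector. Only $A$ is marked. The probabilities are
$$\mathbb P(A)=\frac\epsilon8,\qquad\mathbb P(E_k)=\frac{1-\epsilon/2}J,\qquad\mathbb P(H_k)=\frac{\epsilon}{8JN_{k-1}},\qquad\mathbb P(P_j)=\frac\epsilon{8d}.$$
The point $O$ receives the remainder, which is at least $\epsilon/8$.

**The sample sizes.** Choose $N_k$ successively, so large that $h_{N_k}<r_{k-1}/2$ and that, for any given cell of stage $n-1$, the following has probability at least $1-\epsilon/8$. Among those of the first $N_k$ observations that lie in the cell, each of $O,A,E_k,H_k,P_3,\dots,P_d$ occurs, and the counts of $E_k$ and $A$ satisfy
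$$\nu_E/\nu_A\le16/(J\epsilon).$$
This is possible because $\mathbb P(H_k)$ is fixed before $N_k$. Set $\mathcal N_n=\{N_1,\dots,N_J\}$.

The probability that some $H_j$ with $j>k$ occurs by time $N_k$ is at most $\epsilon/8$. Thus, with probability at least $1-\epsilon$, the query digit is some $E_k$, the counting event holds in its cell, and no such $H_j$ has occurred. We work on this event, with $N=N_k$ and $L=N^2$.

**The weights.** For now, set all later digits to zero. The points $E_j,H_j$ with $j<k$ are strictly outside the window, as are all other cells. The remaining observed points are within $h_N/\sqrt2$ of the query, so they have $K_i\ge\kappa$.

Divide the first coordinate by $r_k$ and the second by $\eta$. Then $A=(0,1)$, $E_k=(1,0)$ and $H_k=(L,1-L)$. The observations at $O$ and at $E_j$, $j>k$, form a set $\mathcal C$ of points $(t_i,0)$ with $0\le t_i\le N^{-2}$. Observations at the same point have equal weights, so (2) forces those at each $P_j$ to have weight zero.

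One solution of (2) spreads weight $1-1/L$ evenly over the observations at $A$ and gives $1/L$ to one observation at $H_k$. By minimality,
$$\sum_iw_i^2\le\frac1\kappa\Big(\frac1{\nu_A}+\frac1{L^2}\Big)\le\frac2{\kappa\nu_A}.$$
So every weight is $O(1)$, where implied constants depend only on $\kappa$. The total absolute weight at $E_k$ is at most $\sqrt{2\nu_E/(\kappa\nu_A)}\le\epsilon/2$.

Let $W_A,W_E,W_H$ be the total weights at $A,E_k,H_k$. The two coordinate equations in (2) give
$$W_E+LW_H=1+O(1/N),\qquad W_A=(L-1)W_H.$$
Hence $W_H=O(N^{-2})$ and $\sum_{\mathcal C}w_i=1-W_A-W_E-W_H=O(1/N)$.

On the horizontal axis, $w_i=K_i(\alpha+\beta t_i)$. Both $O$ and $E_k$ are observed, so $\alpha,\beta=O(1)$. Thus $w_i=K_i\alpha+O(N^{-2})$ on $\mathcal C$, and
$$\sum_{\mathcal C}|w_i|\le\Big|\sum_{\mathcal C}w_i\Big|+O(1/N)=O(1/N).$$
The unmarked observations therefore have total absolute weight at most $\epsilon/2+O(1/N)$. This is less than $\epsilon$ once $N_1$ is large enough.

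**Restoring later digits.** There are finitely many configurations of the first $n$ digits of the query and the first $N_J$ observations. In each configuration considered above, the observations in the window affinely span $\mathbb R^d$, and none is on its boundary. The weights are therefore continuous there. For small enough $a_n$, the strict bound holds whatever the later digits are.

Clipping preserves the bound, since $w_i^*=w_i^+/\sum_jw_j^+\le|w_i|$. Lemma 4 now applies to both sets of weights. $\square$

### 6.3. Proof of Theorem 5

**A finite configuration.** Fix $\epsilon=\epsilon_n$. Take a large integer $M$, put $J=M^3$, and let $R$ be larger still. Define $\chi(\pm1)=1$ and $\chi(\pm2)=-1$. Let $\sigma\in\{-2,-1,1,2\}^J$, $s\in\{-1,1\}^{d-3}$ and the sign $\pm$ below be uniform and independent. In coordinates $(t,m,v,s)$, place

- total mass $1$ on the marked points $\big(\sum_j\sigma_jR^j,\ 1,\ \sum_j\chi(\sigma_j)R^j,\ s\big)$;
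- for each $1\le k\le J$, total mass $M^{-2}$ on the unmarked *level-$k$* points $\big(\sum_{j>k}\sigma_jR^j,\ 0,\ \pm MR^k,\ s\big)$.

After normalization, the marked points have probability $1/(M+1)\le\epsilon/2$. Embed the configuration in $\mathbb R^d$ by scaling the coordinates $(m,v,s)$ down until they have norm at most $1$. By affine invariance, this scaling matters only for the kernel values.

Consider a level-$k$ query and the bandwidth $R^{k+1/2}$. Its *group* consists of the marked points and the points of level at most $k$ that share its $\sigma_{k+1},\dots,\sigma_J$. These are within $O(R^k)$ of the query, and all other points are at distance at least $R^{k+1}/2$. As $R\to\infty$, the kernel tends to $1$ on the group and vanishes elsewhere.

Change coordinates by
$$t\mapsto R^{-k}\Big(t-\sum_{j>k}\sigma_jR^j\Big),\qquad v\mapsto R^{-k}\Big(v-m\sum_{j>k}\chi(\sigma_j)R^j\Big).$$
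Multiplied by $4^{J-k}$, the measure on the group converges to the measure with

- mass $1$ on the points $(\sigma_k,1,\chi(\sigma_k),s)$;
- mass $(k-1)M^{-2}$ on the points $(\sigma_k,0,0,s)$;
- mass $M^{-2}$ on the points $(0,0,\pm M,s)$.

For this measure, the functions $1-m,\ m,\ t,\ v,\ s_1,\dots,s_{d-3}$ are nonzero and mutually orthogonal. The squared norms of $1-m$, $v$ and $s_j$ are $k/M^2$, $2$ and $1+k/M^2$. At the query $(0,0,\pm M,s^0)$, the signed weights thus have density
$$q=\frac{M^2}k(1-m)\pm\frac M2v+\frac{s^0\cdot s}{1+k/M^2}.$$
On the marked points $q$ integrates to zero, but $q^+$ integrates to at least $M/4-d$. On the unmarked points $q^+$ integrates to at most $1+\frac14+(d-3)\le d$. Their clipped weight is therefore at most $d/(M/4-d)$, which is less than $\epsilon$ for large $M$.

The limiting Gram matrices are nonsingular, so we can fix a finite $R$ for which this strict bound holds at every unmarked query. Scale the configuration and its bandwidths so that all points and windows lie in $[-1/4,1/4]^d$. By continuity again, there is $\theta_n\in(0,1/4)$ such that the closed cubes of side $\theta_n$ around the points are disjoint and the bound survives the following changes:

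- the query and the observations move arbitrarily within their cubes;
- the relative frequencies and the bandwidth change by factors in $[1-\theta_n,1+\theta_n]$.

This tolerance does not depend on the scale at which the configuration is used.

**The digits.** Divide each cell of stage $n-1$ into equal subcubes of side $b_n$. Let $U_n$ select a subcube uniformly and then a point of a copy of the configuration, centered in that subcube and scaled by $b_n$. Put $a_n=\theta_nb_n$. For each level, let $\mathcal N_n$ contain the sample size whose bandwidth is closest to the required one.

As $b_n\to0$, the ratio of these two bandwidths tends to one. Also $Nb_n^d\to\infty$, because $\delta d<1$. By Chebyshev's inequality, the relative frequencies in the query's subcube are then within tolerance with probability tending to one. The query is unmarked with probability at least $1-\epsilon/2$. So for all small $b_n$, stage $n$ succeeds for the clipped weights with probability at least $1-\epsilon$, and Lemma 4 gives reversal.

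**The mass of balls.** Put $D_n=\prod_{j\le n}\theta_j^{-d}$. By induction, each cell of stage $n$ has mass at most $D_na_n^d$, so each of its subcubes has mass at most $D_nb_{n+1}^d$. Comparing volumes gives
$$\mu(B(x,r))\le C_dD_nr^d\quad\text{for }r\ge b_{n+1}.$$
The number $D_n$ is fixed before $b_n$ is chosen. We may therefore also require $\psi\ge D_n$ on $(0,b_n]$. This proves the stated bound on each interval $[b_{n+1},b_n]$. $\square$

### 6.4. Proof of Theorem 6

**The distribution.** Put $L_n=\sqrt{n+1}$. Let $V_n$ be symmetric, with $|V_n|=L_n$ with probability $1/(n+1)$ and $|V_n|=1$ otherwise. Then $\mathbb EV_n^2\le2$ and $\mathbb E|V_n|\ge1$. The least squares line for $\operatorname{sign}(V_n)$ against $V_n$ thus has value at most $-L_n/2$ at $-L_n$. For a sufficiently large bandwidth $B_n>2L_n$, the kernel-weighted fit there is below $-L_n/3$.

Put $U_n=h_{N_n}V_n/B_n$. Choose $N_n$ so large that the new points lie inside their parent cells and no window meets two cells of stage $n-1$. By the law of large numbers and continuity, we can increase $N_n$ and then decrease $a_n$ so that the following holds. Given that the query has $V_n=-L_n$, with probability at least $1-2^{-n}$,
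$$\sum_{i\le N_n}w_i\operatorname{sign}(U_n^i)\le-L_n/3.\tag{8}$$
The events $V_n=-L_n$ are independent, and their probabilities have infinite sum. By the two Borel–Cantelli lemmas, (8) almost surely holds for infinitely many $n$.

**The cost.** Let $Y=X$, and let $s_n(y)$ be the sign of the $n$th digit of $y$. Fix a ball $D\subset\mathcal Z\cap\{\|z\|\ge1/4\}$ and put
$$c(z;y)=\|z\|^2+\sum_ns_n(y)\beta_n(z).$$
Here the $\beta_n$ are smooth functions with disjoint supports in $D$. We require their heights $t_n=\max\beta_n=\|\beta_n\|_\infty$ to satisfy $t_n\le1/32$, $t_n\to0$ and $L_nt_n\to\infty$.

The series converges uniformly, so Assumption 1 holds. We have $v^*(x)=0$, while $C(z|x)\ge1/32$ on $D$. Outside $D$, the objective in (1) is $\|z\|^2\ge0$. When (8) holds, its value at the peak of $\beta_n$ is at most $1-L_nt_n/3$, which is negative for large $n$. Every minimizer then lies in $D$. It remains to choose the $\beta_n$.

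*Part 1.* The space $H^{d_z/2}$ does not embed in $L^\infty$ on any ball. So every ball supports smooth functions of height one with arbitrarily small $H^{d_z/2}$ norm. Take $t_n=n^{-1/4}/32$ and $\|\beta_n\|_{H^{d_z/2}}\le2^{-n}$. Assumption 2 follows after cutting off $\|z\|^2$ smoothly outside $\mathcal Z$.

*Part 2.* Let $\beta_n$ be a rescaled copy of a fixed smooth bump, with radius $r_n=c_1n^{-0.22}$ and height $t_n=c_2n^{-0.46}$. Then $L_nt_n\to\infty$. For $d_z\ge5$ we have $\sum_nr_n^{d_z}<\infty$. For small $c_1$ the supports can therefore be placed disjointly in $D$, by enclosing them in dyadic cubes and packing these in decreasing order of size.

The Hessian of $\beta_n$ has norm $O(c_2c_1^{-2}n^{-0.02})$. Since the supports are disjoint, the series converges in $C^2$. For small $c_2$, the Hessian of $c(\cdot;y)$ lies between $I$ and $3I$. $\square$
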